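\documentclass[preprint,3p,authoryear,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Perror}{\mathbb{P}_{\mathrm{error}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Safe deletion budgets: An elementary proof for signature filtering in statistical watermark detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signature filtering gives a watermark detector a second attempt: when a text fails the z-test, some tokens are discarded and the rest are tested again. Hong, Chen, and Yu showed, by a bivariate Berry--Esseen argument, that a color-blind filter may delete a linear number of tokens while keeping the conditional false positive rate below any tolerance $\varepsilon$. We give a half-page proof that uses only a telescoping sum and the Cauchy--Schwarz inequality. It shows that deleting $s$ of $n$ tokens overturns a correct decision with probability at most $C\sqrt{s/(n-s)}$, for an explicit $C$ that depends only on the threshold and the green ratio. The resulting budget has a closed form, holds at every text length, and has the optimal order $\varepsilon^2 n$. The same steps prove the corresponding theorem for \textsc{Unigram} watermarks without its non-degeneracy assumption.
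\end{abstract}

\end{frontmatter}

\section{Introduction}

Providers of large language models (LLMs) can mark generated text by favoring a secret list of ``green'' tokens. A detector then counts green tokens and flags texts that contain too many \citep{kgw}. Since a false alarm attributes human writing to a machine, any change to the detector needs a false positive guarantee. \citet{hong} recently proposed one such change, \emph{signature filtering}, which retests an unflagged text after deleting a learned set of tokens. Their main guarantee, Theorem~1 of their paper, concerns an attacker who knows the filter but not the colors. It states that, for every tolerance $\varepsilon$ and all sufficiently large text lengths $n$, there is a computable budget of $\Theta(n)$ deletions within which the second test overturns a correct decision with probability at most $\varepsilon$.

We prove this theorem without any normal approximation. Once the deleted colors are fixed, the decision flips only if the retained green count lies in a certain interval. After $s$ deletions this interval contains $O(\sqrt s)$ integers on average, and each has probability $O(1/\sqrt{n-s})$. The product of these two quantities is the bound.

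\medskip
\noindent\textbf{Research objectives and contributions.}
Our objective is a proof of the linear budget that can be checked from first principles. The contributions are the following.
\begin{itemize}
\item \textit{Prove the linear budget by elementary means.} Theorem~\ref{thm:main} covers every green ratio, positive threshold, tolerance, and text length. Its whole proof is \ref{app:main}.
\item \textit{Show that nothing is lost.} The budget has the best possible order in $\varepsilon$. A short supplement also recovers the numerical budget in the original proof (Theorem~\ref{thm:sharp}).
\item \textit{Remove an assumption for \textsc{Unigram}.} The argument carries over to colors shared by all tokens of one type, with no condition on the type frequencies (Theorem~\ref{thm:unigram}).
\end{itemize}

Sec.\,\ref{sec:related} reviews earlier work, and Sec.\,\ref{sec:prelim} fixes the model. Sec.\,\ref{sec:method} illustrates the method, Sec.\,\ref{sec:analysis} states the results, and Sec.\,\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

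\section{Related Work}
\label{sec:related}

\noindent\textbf{LLM watermarks and filtering.}
The \textsc{Kgw} watermark \citep{kgw} draws a green list at each position, whereas \textsc{Unigram} \citep{zhao} uses one list throughout. The safe deletion theorems for both are due to \citet{hong}, whose proofs are the only earlier ones we know. They compare the pair of z-scores with a correlated Gaussian pair through the multivariate Berry--Esseen theorem of \citet{bentkus}. They then carry two remainders through a conditional probability and use the monotonicity of the bivariate normal distribution function in its correlation. Our proof needs none of these steps.

\medskip
\noindent\textbf{Stability of threshold decisions.}
\citet{bks} showed that weighted majorities of unbiased bits are stable under noise, and \citet{peres} obtained the optimal square-root dependence on the noise rate. \citet{ssw} proved that a random walk crosses a fixed level at step $n$ with probability $O(n^{-1/2})$. Our bound is a square-root law of the same kind, for biased bits, many deletions, and a threshold that moves with the length. Another classical route, in the spirit of \citet{anscombe}, applies Chebyshev's inequality to the difference of the two scores and the central limit theorem to one of them. That route still rests on a limit theorem, and it gives a budget of order only $\varepsilon^3 n$ for large $n$.

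\medskip
\noindent\textbf{Anti-concentration.}
The ingredients of our proof are classical, and our contribution is to show that they suffice. The telescoping sum is De Moivre's identity for the binomial mean deviation \citep[see][]{dz}, and the bound on the conditioning event is Cantelli's inequality. Bounding the mass of a random interval through a covariance is familiar from the concentration-inequality approach to Stein's method \citep[see][]{bc}. For \textsc{Unigram} we need a point-mass estimate of Littlewood--Offord type \citep{erdos}, which we derive by the standard computation of influences for monotone Boolean functions \citep[Ch.~2]{odonnell}. We prove each of these facts where it is used.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Watermark detection.}
Fix a green ratio $\gamma\in(0,1)$ and a threshold $z>0$, and write $\sigma_j\coloneqq\sqrt{\gamma(1-\gamma)j}$. All probabilities refer to an unwatermarked text of length $n$. In the \textsc{Kgw} coloring model, its tokens are green independently with probability $\gamma$. If $N_g$ of them are green, the score is $Z\coloneqq(N_g-\gamma n)/\sigma_n$, and the text is flagged when $Z\ge z$.

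\medskip
\noindent\textbf{Signature filtering.}
A filter deletes $s<n$ tokens and retains $n'\coloneqq n-s$. Let $A$ count the retained green tokens and $B$ the deleted green tokens, so that $N_g=A+B$. The filtered score is $Z'\coloneqq(A-\gamma n')/\sigma_{n'}$. We call the event $Z<z\le Z'$ a \emph{flip}. As in \citet{hong}, the quantity to control is
\[
\Perror\coloneqq\Prob(Z'\ge z\mid Z<z).
\]
Their detector also requires a minimum retained length, which can only remove false alarms.

\medskip
\noindent\textbf{Color-blindness.}
A \emph{color-blind} attacker may know the signature and choose the text, but the set of deleted positions is independent of the colors. We may treat this set as fixed. Indeed, conditioning on it does not change $\Prob(Z<z)$, so the value of $\Perror$ for a random set is an average of its values for fixed sets. Thus $A\sim\mathrm{Bin}(n',\gamma)$ and $B\sim\mathrm{Bin}(s,\gamma)$ are independent.

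\section{Method}
\label{sec:method}

We work with the independent counts $A$ and $B$ in place of the correlated scores $Z$ and $Z'$. For a given $B$, the condition $Z'\ge z$ bounds $A$ from below and the condition $Z<z$ bounds it from above.

For example, take $\gamma=1/2$, $z=4$, $n=100$, and $s=19$. A flip requires $A\ge 58.5$ and $A+B<70$. If $B=8$, only $A\in\{59,60,61\}$ causes a flip, and if $B\ge 11$, no value does. In general the values that cause a flip are few, and they all exceed the mean of $A$ because $z>0$. Above the mean, De Moivre's identity bounds every point probability by $1/\sigma_{n'}$.

\section{Finite-Sample False-Positive Analysis}
\label{sec:analysis}

In this section $\gamma\in(0,1)$, $z>0$, and the tolerance $\varepsilon\in(0,1)$ are arbitrary but fixed.

\subsection{Linear Budget Against a Color-Blind Attacker}

\begin{theorem}
\label{thm:main}
Let $C\coloneqq(1+z^{-2})(1+z+1/\sigma_1)$. Under \textsc{Kgw} coloring, a color-blind filter that deletes $s<n$ tokens satisfies
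\begin{equation}
\label{eq:main}
\Perror\;\le\;C\sqrt{\frac{s}{n-s}}.
\end{equation}
Hence, for every $n\ge1$, we have $\Perror\le\varepsilon$ whenever the number of deleted tokens is at most
\[
s_{\mathrm{safe}}\;\coloneqq\;\frac{\varepsilon^2}{C^2+\varepsilon^2}\,n\;=\;\Theta(n).
\]
\end{theorem}

The second assertion is Theorem~1 of \citet{hong}, with a formula for the budget and without the requirement that $n$ be large.

\subsection{Sharpness of the Budget}

The next result plays no part in the proof of Theorem~\ref{thm:main} and serves only to compare constants. Let $U,V$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. For $t\in[0,1]$, define
\[
g(t)\coloneqq\Prob\bigl(U\ge z\bigm|\sqrt{1-t}\,U+\sqrt t\,V<z\bigr).
\]

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, for each $\theta\in(0,1)$,
\[
\lim_{n\to\infty}\;\max_{0\le s\le\theta n}\bigl|\Perror-g(s/n)\bigr|=0.
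\]
Moreover, $g(t)/\sqrt t\to\varphi(z)/(\sqrt{2\pi}\,\Phi(z))$ as $t\downarrow0$.
\end{theorem}

It follows that the largest asymptotically safe fraction of deletions has order $\varepsilon^2$ as $\varepsilon\to0$, matching Theorem~\ref{thm:main}. It also follows that $\theta n$ deletions are safe for large $n$ whenever $\max_{[0,\theta]}g<\varepsilon$. The proof of \citet{hong} selects a fraction $\theta$ with $\max_{[0,\theta]}g\le\varepsilon/2$ (their $f(\rho)$ is $g(1-\rho^2)$), so their numerical budget is covered as well.

\subsection{Type-Level Budget for \textsc{Unigram} Watermarks}

Under unigram coloring, each token type $\tau$ in the text receives an independent color $G_\tau\sim\mathrm{Ber}(\gamma)$, shared by its $m_\tau\ge1$ occurrences. The filter deletes a fixed set of whole types, and $Z,Z'$ are defined as before. Following \citet{hong}, let $Q$ be the sum of $m_\tau^2$ over all types and $Q'$ the sum over retained types, and put $r\coloneqq Q/n$ and $r'\coloneqq Q'/n'$.

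\begin{theorem}
\label{thm:unigram}
Let $K\coloneqq r'(1+rz^{-2})(1+z+1/\sigma_1)$. Under unigram coloring,
\[
\Perror\;\le\;K\sqrt{\frac{Q-Q'}{Q'}}.
\]
Hence $\Perror\le\varepsilon$ whenever $Q'\ge\beta Q$, where $\beta\coloneqq K^2/(K^2+\varepsilon^2)\in(0,1)$.
\end{theorem}

The constant $\beta$ depends on the same parameters as in Theorem~4 of \citet{hong}. That theorem further assumes that there are many types and that none of them dominates the text. Neither assumption is needed here.

\section{Discussion and implications}
\label{sec:discussion}

\subsection{Theoretical implications}

The linear budget comes from anti-concentration of the retained count and does not require the scores to be nearly Gaussian. This matters when few tokens are deleted. For $s=1$, the pair $(Z',Z)$ is supported on two lines, so its distance over convex sets from any nondegenerate Gaussian pair is at least $1/2$ for every $n$. A proof through approximation on convex sets therefore needs a separate argument for small $s$, whereas \eqref{eq:main} treats all $s$ at once.

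\subsection{Practical implications}

The constant $C$ is conservative at high thresholds, where it is useful to combine \eqref{eq:main} with the bound $\Perror\le\Prob(Z'\ge z)$. This is a case of the inequality of \citet{harris}, and it can be seen directly. Given $B$, the events $Z'\ge z$ and $Z<z$ are opposite half-lines in $A$, so they are either disjoint or exhaustive. If their conditional probabilities are $p$ and $p'$, their intersection has conditional probability $\max(0,p+p'-1)\le pp'$. Since $p=\Prob(Z'\ge z)$ does not depend on $B$, averaging gives the bound. A budget is thus needed only for tolerances below the false positive rate of the second test alone.

\subsection{Limitations and future directions}

Like the theorems they reprove, our results assume idealized independent colors and a deletion set that does not depend on them. A signature trained with the watermark key may violate the latter assumption on text that resembles its training data. We do not revisit the color-adaptive, correlated, or \textsc{Exp} analyses of \citet{hong}. It would be useful to extend \eqref{eq:main} to filters that depend weakly on the colors.

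\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

If $s=0$, then $Z'=Z$ and $\Perror=0$. Assume $1\le s<n$.

\medskip
\noindent\textbf{Step 1: each value of $A$ above its mean is unlikely.}
The binomial probabilities $b_j\coloneqq\Prob(A=j)$ satisfy $\gamma(n'-j)\,b_j=(1-\gamma)(j+1)\,b_{j+1}$, that is,
\[
(j-\gamma n')\,b_j=(1-\gamma)\bigl[j\,b_j-(j+1)\,b_{j+1}\bigr].
\]
For an integer $k\ge\gamma n'$, summing over $j\ge k$ gives
\[
\sigma_{n'}^2\,b_k\;\le\;(1-\gamma)\,k\,b_k\;=\;\sum_{j\ge k}(j-\gamma n')\,b_j\;\le\;\E|A-\gamma n'|\;\le\;\sigma_{n'}.
\]
Hence $b_k\le1/\sigma_{n'}$.

\medskip
\noindent\textbf{Step 2: few values of $A$ cause a flip.}
By the definitions of the scores, $Z<z\le Z'$ holds exactly when
\begin{equation}
\label{eq:window}
0\;\le\;A-\gamma n'-z\sigma_{n'}\;<\;L,
\qquad\text{where}\quad L\coloneqq z(\sigma_n-\sigma_{n'})-(B-\gamma s).
\end{equation}
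Given $B$, this confines $A$ to at most $1+|L|$ integers, all above $\gamma n'$. Since $0\le\sigma_n-\sigma_{n'}\le\sigma_s$ and $\E|B-\gamma s|\le\sigma_s$, we have $\E|L|\le(1+z)\sigma_s$. By Step~1, the independence of $A$ and $B$, and $1\le\sigma_s/\sigma_1$,
\begin{equation}
\label{eq:flip}
\Prob(Z<z\le Z')\;\le\;\frac{1+(1+z)\sigma_s}{\sigma_{n'}}\;\le\;\Bigl(1+z+\frac1{\sigma_1}\Bigr)\sqrt{\frac{s}{n'}}.
\end{equation}

\noindent\textbf{Step 3: conditioning costs a constant factor.}
Since $\E Z=0$ and $\E Z^2=1$, the Cauchy--Schwarz inequality gives
\[
z\;=\;\E[z-Z]\;\le\;\E\bigl[(z-Z)\one\{Z<z\}\bigr]\;\le\;\sqrt{(z^2+1)\,\Prob(Z<z)}.
\]
Thus $1/\Prob(Z<z)\le1+z^{-2}$, and multiplying by \eqref{eq:flip} proves \eqref{eq:main}. Finally, $s\le s_{\mathrm{safe}}$ implies $s<n$ and $s/(n-s)\le\varepsilon^2/C^2$, so $\Perror\le\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

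By bounded convergence, $g$ is continuous, and $g(0)=0$. Since $[0,\theta]$ is compact, the first claim follows if $\Perror\to g(t)$ along every sequence of pairs $(n,s)$ with $n\to\infty$ and $s/n\to t\in[0,\theta]$. For $t=0$, this is immediate from \eqref{eq:main}.

For $t>0$, both $s$ and $n'$ tend to infinity. The de Moivre--Laplace theorem states that a standardized $\mathrm{Bin}(j,\gamma)$ variable converges in distribution to $\mathcal N(0,1)$ as $j\to\infty$. Hence the independent variables $Z'$ and $W\coloneqq(B-\gamma s)/\sigma_s$ converge jointly to $(U,V)$. Since $Z=\sqrt{1-s/n}\,Z'+\sqrt{s/n}\,W$, the pair $(Z',Z)$ converges in distribution to $(U,\sqrt{1-t}\,U+\sqrt t\,V)$. Both limiting coordinates are standard normal and so have no atom at $z$. Therefore $\Perror\to g(t)$.

For the second claim, write $x_+\coloneqq\max(x,0)$ and condition on $V$:
\[
\frac{\Phi(z)\,g(t)}{\sqrt t}
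=\E\Biggl[\frac1{\sqrt t}\biggl(\Phi\Bigl(\frac{z-\sqrt t\,V}{\sqrt{1-t}}\Bigr)-\Phi(z)\biggr)_{\!+}\Biggr].
\]
For $0<t\le1/2$, the two arguments of $\Phi$ differ by at most $2\sqrt t\,(z+|V|)$. As $\varphi\le1/2$, the integrand is at most $z+|V|$. It tends to $\varphi(z)(-V)_+$ as $t\downarrow0$, and $\E(-V)_+=1/\sqrt{2\pi}$. Dominated convergence completes the proof. \qed

\section{Proof of Theorem~\ref{thm:unigram}}

We follow the steps of \ref{app:main} and again assume $s\ge1$. The counts $A$ and $B$ are the sums of $m_\tau G_\tau$ over the retained and the deleted types, respectively. They are independent and integer-valued, with means $\gamma n'$ and $\gamma s$ and variances $\sigma_1^2Q'$ and $\sigma_1^2q$, where $q\coloneqq Q-Q'\ge s\ge1$.

\medskip
\noindent\textbf{Step 1.}
Fix an integer $k\ge\gamma n'$. For a retained type $\tau$, the variable $A_\tau\coloneqq A-m_\tau G_\tau$ is independent of $G_\tau$, so $\E[(G_\tau-\gamma)\one\{A_\tau\ge k\}]=0$. The event $A_\tau<k\le A$ forces $G_\tau=1$, and it occurs whenever $G_\tau=1$ and $A=k$. Therefore
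\[
\E\bigl[(G_\tau-\gamma)\one\{A\ge k\}\bigr]
\;=\;(1-\gamma)\,\Prob(A_\tau<k\le A)
\;\ge\;(1-\gamma)\,\E\bigl[G_\tau\one\{A=k\}\bigr].
\]
Multiplying by $m_\tau$ and summing over the retained types gives
\[
\sigma_1^2n'\,\Prob(A=k)\;\le\;(1-\gamma)\,k\,\Prob(A=k)\;\le\;\E\bigl[(A-\gamma n')\one\{A\ge k\}\bigr]\;\le\;\sigma_1\sqrt{Q'}.
\]
Hence $\Prob(A=k)\le r'/(\sigma_1\sqrt{Q'})$.

\medskip
\noindent\textbf{Step 2.}
A flip is still described by \eqref{eq:window}, and now $\E|L|\le z\sigma_s+\sigma_1\sqrt q\le(1+z)\sigma_1\sqrt q$. Conditioning on $B$ gives
\[
\Prob(Z<z\le Z')\;\le\;\frac{r'\bigl(1+(1+z)\sigma_1\sqrt q\bigr)}{\sigma_1\sqrt{Q'}}\;\le\;r'\Bigl(1+z+\frac1{\sigma_1}\Bigr)\sqrt{\frac{q}{Q'}}.
\]

\noindent\textbf{Step 3.}
Since $\E Z=0$ and $\E Z^2=r$, the same Cauchy--Schwarz estimate gives $1/\Prob(Z<z)\le1+rz^{-2}$. Thus $\Perror\le K\sqrt{q/Q'}$. If $Q'\ge\beta Q$, then $q/Q'\le1/\beta-1=\varepsilon^2/K^2$, so $\Perror\le\varepsilon$. \qed

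\end{document}
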